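\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KA}{\mathit{KA}}
\newcommand{\pref}{\sqsubseteq}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{examp}[theorem]{Example}

\title{Algorithmic Randomness in Continuous-Time Markov Chains\\ with Noncomputable Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how far the computability hypotheses can be relaxed in the theory of random trajectories of continuous-time Markov chains (CTMCs) due to Huang, Lutz, Lutz, and Migunov. For finite irreducible chains with a fixed initial state, we find three exact thresholds. Martingales and algorithmic null covers define the same random trajectories if and only if the jump probabilities are \emph{computable}. Kolmogorov complexity and null covers do so if and only if the jump probabilities are \emph{$K$-trivial}. All trajectories that are random in the martingale sense have the correct transition frequencies if and only if the jump probabilities are \emph{d.c.e.}, i.e., differences of lower semicomputable reals.

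The same thresholds hold for biased coins. In particular, we obtain a new characterization of $K$-triviality: the oracle-free Levin--Schnorr theorem, for either prefix or a priori complexity, holds for a coin exactly when its bias is $K$-trivial.

As an application, we exhibit a chemical reaction network with one species, two reactions, and a rate constant $\kappa>1$ that halts with probability 1, yet has a martingale-random Zeno trajectory exactly when $\kappa$ is not d.c.e.
\end{abstract}

\section{Introduction}

A stochastic chemical reaction network is specified by finitely many reactions and a real rate constant for each. The reactions are discrete data, but the rate constants are physical quantities, and nothing in the model makes them computable.

Huang, Lutz, Lutz, and Migunov~\cite{HLLM} define a trajectory of a continuous-time Markov chain (CTMC) to be \emph{random} if no lower semicomputable martingale wins unbounded capital on it. This definition applies to arbitrary rates. So does their theorem that random trajectories of reaction networks with bounded molecular counts are non-Zeno. In contrast, their three characterizations of randomness assume computability. These are an analog of Schnorr's theorem, which relates martingales to algorithmic null covers, an analog of van Lambalgen's theorem, and a characterization by Kolmogorov complexity \cite[Theorems 11, 13, and 17]{HLLM}.

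In this paper we find exactly how much computability is needed when the chain is finite and irreducible and has a fixed initial state. Call a trajectory \emph{test-random} if it has no algorithmic null cover. Our main contribution is the following table, in which each property holds if and only if all the jump probabilities belong to the class beside it.
\begin{center}
\begin{tabular}{ll}
\hline
Property of the chain & Class of reals\\
\hline
Any one of the three characterizations in \cite{HLLM} holds & computable\\
The incompressible trajectories are the test-random ones & $K$-trivial\\
Every random trajectory has the correct transition frequencies & d.c.e.\\
\hline
\end{tabular}
\end{center}
The three classes are countable and strictly increasing \cite{DH,DHMN}. The second line shows that two of the three descriptions of randomness continue to agree for some noncomputable chains, and that they do so precisely as far as the $K$-trivial reals, a class that arose in the study of weak oracles~\cite{Nies}. This line holds for a priori complexity as well as prefix complexity.

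The closest earlier work concerns coins of noncomputable bias. Tests that have no oracle for the measure are called \emph{Hippocratic}, or \emph{blind}. Kjos-Hanssen~\cite{KH} proved that for coins they define the same randomness as tests that have such an oracle. Bienvenu, G\'acs, Hoyrup, Rojas, and Shen~\cite{BGHRS} extended this to effectively compact, effectively orthogonal classes of measures. Kjos-Hanssen, Taveneaux, and Thapen~\cite{KTT} showed that the oracle can matter for gamblers with computable stakes. Takahashi~\cite{Tak} proved a Levin--Schnorr theorem for blind randomness when log-probabilities can be computed to within an additive constant, a hypothesis that forces the bias of a coin to be computable. Porter~\cite[Section 5]{Porter} showed that several oracle-free conditions, stated in terms of initial segment complexity and supermartingales, do not in general characterize blind randomness for coins. The existence of bad parameters is thus known. What we add is the exact set of bad parameters, both for coins and for chains.

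We proceed as follows. In section~\ref{sec:codes} we fix definitions and adapt Kjos-Hanssen's argument to trajectories. In section~\ref{sec:mart} we construct, for each noncomputable jump matrix, one trajectory on which all three characterizations fail. In section~\ref{sec:freq} we identify the frequency laws that martingales can still enforce. In section~\ref{sec:kol} we prove the $K$-triviality theorem. In section~\ref{sec:zeno}, the only place where we consider an infinite chain, we show that boundedness of the individual trajectory in the non-Zeno theorem cannot be replaced by boundedness with probability 1.

\section{Trajectories, tests, and oracles}\label{sec:codes}

\subsection{Codes of trajectories}

Until section~\ref{sec:zeno}, we fix a CTMC with a finite state set $Q$, a fixed initial state, and a rate matrix $\lambda$ whose row sums $\lambda_a$ are positive. Its \emph{jump matrix} $P$ has entries $P_{ab}=\lambda(a,b)/\lambda_a$. We write $E$ for the support of $P$, and we assume that the chain is \emph{irreducible}, i.e., that the graph $(Q,E)$ is strongly connected. We consider only state sequences that start at the initial state and follow edges in $E$.

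The \emph{code} of a trajectory $((q_i,t_i)\mid i\in\N)$ is the pair $\tau=(q,u)$, where $q$ is the state sequence and $u$ is the bit array whose row $i$ is the nonterminating binary expansion of $1-\exp(-\lambda_{q_i}t_i)$. The bits of $u$ are fair, independent, and independent of $q$. We write $\tau[n]$ for the first $n$ states together with the first $n$ bits of each of the first $n$ rows. Such an object $w$ is a \emph{node} of length $|w|=n$. The nodes are the positive-probability members of the class $\Psi$ of \cite{HLLM}, and they form a computable, finitely branching tree under the prefix order $\pref$. A general \emph{partial specification} gives the first $n$ states and a finite prefix, of any length, of each of the first $n$ rows.

Let $N_{ab}(w)$ be the number of jumps from $a$ to $b$ in $w$, and let $N_a(w)=\sum_bN_{ab}(w)$. Each stochastic matrix $P'$ with support $E$ defines a probability measure on codes by
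\begin{equation}\label{eq:mu}
\mu_{P'}(w)=2^{-|w|^2}\prod_{(a,b)\in E}(P'_{ab})^{N_{ab}(w)}.
\end{equation}
We write $\mu=\mu_P$ and $h(w)=-\log\mu(w)$, with logarithms to base 2. Fix a positive rational below all nonzero entries of $P$, and let $\PP$ be the set of stochastic matrices with support $E$ whose nonzero entries are at least this rational. Then $\PP$ is a rational polytope containing $P$.

The randomness notions of \cite{HLLM} depend only on codes, so we identify trajectories with their codes. Every code whose rows all contain infinitely many 0s and 1s comes from a trajectory with finite sojourn times. Two of our constructions build a code in stages, and each stage ends by taking an arbitrarily long prefix of a code chosen from a set of positive measure. We always choose this prefix so that every row present at the start of the stage receives a new 0 and a new 1. The result is then a trajectory.

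The \emph{untimed} setting is obtained by omitting $u$ and the factor $2^{-|w|^2}$ and allowing loops in $E$. Apart from the clauses about sojourn times, the results of sections~\ref{sec:codes}--\ref{sec:kol} hold in this setting with the same proofs. A biased coin is the case of two states and two equal rows.

\subsection{Martingales, tests, and complexity}

A \emph{supermartingale} is a function $d$ from nodes to $[0,\infty)$ such that
\[d(w)\mu(w)\geq\sum_{w'\text{ a child of }w}d(w')\mu(w')\]
for all $w$. It is a \emph{martingale} if equality always holds, and it \emph{succeeds} on $\tau$ if $\sup_nd(\tau[n])=\infty$. Ville's inequality says that, given a node $v$, the probability that $d$ reaches $c$ at some node extending $v$ is at most $d(v)/c$. As in \cite{HLLM}, a trajectory is \emph{random} if no lower semicomputable martingale succeeds on it.

A \emph{test} is a uniformly effectively open sequence of sets $U_k$ of codes with $\mu(U_k)\leq2^{-k}$. No oracle is used in enumerating it. A trajectory $\tau$ is \emph{test-random} if $\tau\notin\bigcap_kU_k$ for every test. In the terminology of \cite{HLLM}, this says that $\{\tau\}$ does not have algorithmic probability 0. There are countably many tests, so almost every trajectory is test-random. By Ville's inequality, every test-random trajectory is random.

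We write $K$ for prefix complexity. The \emph{coding theorem} states that $K(x)\leq-\log m(x)+O(1)$ whenever $m\geq0$ is lower semicomputable and $\sum_xm(x)<\infty$. A \emph{semimeasure} is a nonnegative function on nodes whose value at the root is at most 1 and whose value at each node is at least the sum of its values at the children. Let $M$ be a lower semicomputable semimeasure that dominates all others up to constant factors. The \emph{a priori complexity} of $w$ is $\KA(w)=-\log M(w)$, and it satisfies $\KA(w)\leq K(w)+O(1)$. See \cite{DH} for these facts.

\subsection{Classes of reals}

A real is \emph{left-c.e.} if it is the limit of a computable nondecreasing sequence of rationals, and \emph{d.c.e.} if it is the difference of two left-c.e.\ reals. The d.c.e.\ reals form a field $\D$ \cite{AWZ}.

A binary sequence $A$ is \emph{$K$-trivial} if $K(A{\upharpoonright}k)\leq K(k)+O(1)$, and a real is $K$-trivial if its binary expansion is. We use the following theorems (see \cite{Nies} and \cite[Chapter 11]{DH}). The $K$-trivial sequences are closed under join and closed downward under Turing reducibility. Moreover, $A$ is $K$-trivial if and only if $K(x)\leq K^A(x)+O(1)$ for all strings $x$, and also if and only if every Martin-L\"of random binary sequence is Martin-L\"of random relative to $A$.

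We call $P$ computable, $K$-trivial, or d.c.e.\ if all its entries are. From now on, $A$ is the join of the binary expansions of the irrational entries of $P$, or $0^\omega$ if there are none. Then $\mu$ is computable relative to $A$, and $P$ is computable or $K$-trivial exactly when $A$ is. A code is \emph{$A$-random} if it passes all tests that are enumerated with oracle $A$.

\subsection{Analog of Kjos-Hanssen's theorem}

Let $f_{ab}(m)$ be the fraction of the first $m$ exits from $a$ that go to $b$, if there are that many exits. Successive exits from $a$ are independent and identically distributed, so Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\mu\big(|f_{ab}(m)-P_{ab}|>t\big)\leq2e^{-2mt^2}.
\end{equation}
The next lemma is the argument of \cite{KH} (see also \cite{BGHRS}), which we include in the form that we need.

\begin{lemma}\label{lem:blind}
A code is test-random if and only if it is $A$-random. Every such code computes $A$.
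\end{lemma}

\begin{proof}
An $A$-random code is clearly test-random. For the converse, let $T_c$ be the set of codes for which $|f_{ab}(m)-P_{ab}|\leq cm^{-1/3}$ whenever $f_{ab}(m)$ is defined. By \eqref{eq:hoeff}, there is a computable increasing sequence of integers $c_k$ with $\mu(T_{c_k})\geq1-2^{-k}$.

Let $\tau$ be test-random. For each rational $\rho>P_{ab}$, the events ``$f_{ab}(m)>\rho$ for some $m\geq j$'' are effectively open and have probabilities that decay exponentially in $j$, so a subsequence of them is a test. The case $\rho<P_{ab}$ is symmetric. Hence $f_{ab}(m)\to P_{ab}$ along $\tau$ for each state $a$ that is visited infinitely often. All successors of such a state are then visited infinitely often, so all states are.

The event that $|f_{ab}(m)-f_{ab}(m')|>2c_km^{-1/3}$ for some $a$, $b$, and $m\leq m'$ is effectively open and disjoint from $T_{c_k}$. Thus $\tau$ avoids it for some $k$. Letting $m'\to\infty$, we see that $\tau\in T_c$ for all large $c$.

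Consider the procedure that, given $k$ and a code, prints digits of $A$ on the assumption that each $P_{ab}$ lies in all the intervals $f_{ab}(m)\pm c_km^{-1/3}$. It prints no wrong digit on $T_{c_k}$, and for large $k$ it prints all of $A$ on $\tau$. Thus $\tau$ computes $A$. Given a test $(U_k^A)$ with oracle $A$, let $V_k$ be the set of codes $\tau'$ such that the digits printed from $k$ and $\tau'$, used as the oracle, cause a prefix of $\tau'$ to be enumerated into the $k$th set. The $V_k$ are uniformly effectively open, and $V_k\cap T_{c_k}\subseteq U_k^A$, so $\mu(V_k)\leq2^{1-k}$. If $\tau$ belonged to every $U_k^A$, it would belong to $V_k$ for all large $k$, contrary to test-randomness.
\end{proof}

\section{Martingales and computable jump probabilities}\label{sec:mart}

A lower semicomputable gambler who could exploit every wrong value of a jump probability would give us a way to compute the right one. The following lemma makes this precise.

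\begin{lemma}\label{lem:hide}
Suppose that $P_{ab}$ is not computable. Let $d$ be a lower semicomputable supermartingale, $v$ a node, and $c>d(v)$ a rational. There is a matrix $P'\in\PP$ with $P'_{ab}\neq P_{ab}$ such that
\[\mu_{P'}\big(d(\tau[n])\leq c\text{ for all }n\geq|v|\;\big|\;v\big)>0.\]
\end{lemma}

\begin{proof}
Let $U$ be the effectively open set of codes extending $v$ on which $d$ exceeds $c$ at some length $n\geq|v|$. Choose a rational $\beta$ with $d(v)/c\leq\beta<1$, and let
\[\mathcal K=\{P'\in\PP\mid\mu_{P'}(U\mid v)\leq\beta\}.\]
By Ville's inequality, $P\in\mathcal K$. The function $P'\mapsto\mu_{P'}(U\mid v)$ is the supremum of a computable sequence of rational polynomials, so $\mathcal K$ is an effectively closed subset of $\PP$. By compactness, we can enumerate the rational open intervals that contain the $(a,b)$ entries of all members of $\mathcal K$. Each of these intervals contains $P_{ab}$. If all members of $\mathcal K$ had the same $(a,b)$ entry, then arbitrarily short intervals would be enumerated, and $P_{ab}$ would be computable.
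\end{proof}

\begin{theorem}\label{thm:example}
Suppose that $P$ is not computable, and let $\varepsilon_n\to0$ be any sequence of positive reals. There is a trajectory $\tau=(q,u)$ with the following properties.
\begin{enumerate}
\item No lower semicomputable supermartingale succeeds on $\tau$. In particular, $\tau$ is random.
\item $\tau$ is not test-random.
\item $\limsup_n\big(h(\tau[n])-K(\tau[n])-\varepsilon_nn\big)=\infty$.
\item A martingale that bets only on sojourn times and is lower semicomputable relative to $q$ succeeds on $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a noncomputable entry $p=P_{ab}$. Let \emph{block $j$} consist of the exits from $a$ numbered $2^j+1,\ldots,2^{j+1}$, and let $F_j$ be the fraction of them that go to $b$. Call $j$ an \emph{alarm} if $|F_{j+1}-F_j|>2^{-j/3}$. Under every $\mu_{P'}$, Hoeffding's inequality bounds the probability that $j$ is an alarm by $4\exp(-2^{j/3}/2)$. Hence there are $\mu_{P'}$-almost surely finitely many alarms, and a code with infinitely many alarms is not test-random.

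List the lower semicomputable supermartingales as $d_1,d_2,\ldots$; the list need not be effective. Let $v_0$ be the root. We construct nodes $v_0\pref v_1\pref\cdots$ and positive rationals $\alpha_s$ such that $D_s=\sum_{i\leq s}\alpha_id_i$ is less than 1 on all prefixes of $v_s$.

At stage $s\geq1$, choose $\alpha_s$ so small that $D_s<1$ on all prefixes of $v_{s-1}$, and choose a rational $c$ with $D_s(v_{s-1})<c<1$. Apply Lemma~\ref{lem:hide} to obtain $P'$, and put $g=|P'_{ab}-p|>0$. We can then choose a code $\tau'$ extending $v_{s-1}$ on which $D_s\leq c$ from $v_{s-1}$ onward and which has the following $\mu_{P'}$-almost sure properties: it has finitely many alarms, $F_j\to P'_{ab}$, and $N_{xy}(\tau'[n])/n\to\pi'_xP'_{xy}$ for each edge $(x,y)$, where $\pi'$ is the stationary distribution of $P'$.

The quantity
\[\sum_{(x,y)\in E}\pi'_xP'_{xy}\log(P''_{xy}/P_{xy})\]
is positive at $P''=P'$, because $P'\neq P$. It is therefore positive at some rational $P''\in\PP$. For this $P''$, the coding theorem gives $K(\tau'[n])\leq-\log\mu_{P''}(\tau'[n])+2\log n+O(1)$. Thus $h(\tau'[n])-K(\tau'[n])$ grows at least linearly, and
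\begin{equation}\label{eq:def}
h(\tau'[n])-K(\tau'[n])>s+\varepsilon_nn
\end{equation}
for all large $n$.

Let $r-1$ be the number of alarms of $\tau'$. Choose a large $j$ whose residue modulo $2^r$, written with $r$ bits, is the length-$r$ prefix of row 0 of $\tau'$. Let $w$ be the shortest prefix of $\tau'$ that completes block $j$. We take $j$ so large that it exceeds all alarms of $\tau'$, that $|w|>\max\{r,|v_{s-1}|\}$, that \eqref{eq:def} holds for $n=|w|$, and that
\[|F_j-P'_{ab}|<g/4,\qquad2^{-j/3}<g/2,\qquad2\exp(-2^jg^2/4)<1-c.\]

Now extend $w$ according to the true measure $\mu$. The conditional probability that $D_s$ ever reaches 1 is at most $c$, and the conditional probability that $|F_{j+1}-p|>g/4$ is less than $1-c$. With positive probability, neither event occurs. Let $v_s$ be a prefix of such an extension that completes block $j+1$. Then $D_s<1$ on all prefixes of $v_s$, and $j$ is the $r$th alarm of every code extending $v_s$. This ends the stage.

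Let $\tau$ be the limit of the $v_s$. Each $d_i$ is bounded by $1/\alpha_i$ along $\tau$, which proves (1). There are infinitely many alarms, which proves (2), and (3) follows from \eqref{eq:def}. For (4), let $x_r$ be the $r$-bit residue modulo $2^r$ of the $r$th alarm. The strings $x_r$ are computable from $q$, and infinitely many of them are prefixes of row 0. Hence the martingale
\[w\mapsto\sum_{r\geq1}\mu(\text{row 0 begins with }x_r\mid w)\]
has the required properties.
\end{proof}

\begin{corollary}\label{cor:comp}
The following are equivalent.
\begin{enumerate}
\item $P$ is computable.
\item A trajectory is random if and only if it is test-random.
\item A trajectory is random if and only if $K(w)\geq h(w)-O(1)$ for all its partial specifications $w$.
\item A trajectory is random if and only if its state sequence is random and its sequence of sojourn times is random relative to its state sequence, in the sense of \cite{HLLM}.
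\end{enumerate}
\end{corollary}

\begin{proof}
If $P$ is computable, apply \cite[Theorems 11, 17, and 13]{HLLM} to the CTMC with rate matrix $P$, which has the same measure on codes. If it is not, then the trajectory of Theorem~\ref{thm:example} refutes (2), (3), and (4).
\end{proof}

\section{Transition frequencies of random trajectories}\label{sec:freq}

The fairness condition for a lower semicomputable martingale is a linear equation in the jump probabilities with d.c.e.\ coefficients. We show that these equations are exactly the constraints that randomness places on frequency matrices with support $E$. The first step is to see that d.c.e.\ payoffs can be made left-c.e.\ at an arbitrarily small discount.

\begin{lemma}\label{lem:discount}
For every finite set $G$ of positive d.c.e.\ reals, there are left-c.e.\ reals $y\in(0,1)$ arbitrarily close to 1 such that $yg$ is left-c.e.\ for all $g\in G$.
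\end{lemma}

\begin{proof}
Each $g\in G$ is the limit of a computable sequence of rationals $g_t$ with $\sum_t|g_{t+1}-g_t|<\infty$. After discarding initial terms, we may assume that these sequences are bounded below by a positive constant. The rationals
\[z_s=\prod_{t<s}\max\big(\{1\}\cup\{g_t/g_{t+1}\mid g\in G\}\big)\]
then converge to a finite limit $z\geq1$. Both $z_s$ and $z_sg_s$ are nondecreasing in $s$, so $z$ and $zg$ are left-c.e. Take $y$ to be a suitable positive rational multiple of $z$.
\end{proof}

\begin{lemma}\label{lem:law}
Let $\beta\in\D^Q$ satisfy $\sum_b\beta_bP_{ab}=0$. If a random trajectory visits $a$ infinitely often, then $\sum_b\beta_bf_{ab}(m)\to0$ along it.
\end{lemma}

\begin{proof}
We may assume that every $|\beta_b|\leq1$. Fix a rational $\varepsilon\in(0,1)$, and put $g_b=1+\varepsilon\beta_b/2$, so that $\sum_bP_{ab}g_b=1$. Choose $y>e^{-\varepsilon^2/4}$ as in Lemma~\ref{lem:discount}. Writing $b_1,b_2,\ldots$ for the destinations of the exits from $a$ in $w$, define
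\begin{equation}\label{eq:mix}
d(w)=\sum_{m=0}^\infty y^m\prod_{j=1}^{\min\{m,N_a(w)\}}g_{b_j}.
\end{equation}
The series converges, and each summand is a martingale. The $m$th summand is a product of $m$ factors from the fixed finite list of positive left-c.e.\ reals $y$ and $yg_b$. Hence $d$ is a lower semicomputable martingale.

If $N_a(w)=m$ and $\sum_b\beta_bf_{ab}(m)\geq\varepsilon$, then the inequality $\ln(1+x)\geq x-x^2$, valid for $|x|\leq1/2$, gives $d(w)\geq(ye^{\varepsilon^2/4})^m$. On a random trajectory, this happens for only finitely many $m$. The same argument applies to $-\beta$.
\end{proof}

A trajectory \emph{has frequency matrix} $P'$ if it visits every state infinitely often and $f_{ab}(m)\to P'_{ab}$ for all $a$ and $b$.

\begin{theorem}\label{thm:hull}
A stochastic matrix $P'$ with support $E$ is the frequency matrix of some random trajectory if and only if, for all $a\in Q$ and $\beta\in\D^Q$,
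\begin{equation}\label{eq:hull}
\sum_b\beta_bP_{ab}=0\implies\sum_b\beta_bP'_{ab}=0.
\end{equation}
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem:law}. Conversely, assume \eqref{eq:hull}, and let $d$ be a lower semicomputable martingale. For a node $w$ whose last state is $a$ and an edge $(a,b)$, let $d_b(w)$ be the unweighted average of $d$ over the children of $w$ whose last state is $b$. The fairness condition at $w$ is
\[\sum_{b:(a,b)\in E}P_{ab}\big(d_b(w)-d(w)\big)=0.\]
The coefficients are d.c.e., so the equation also holds for $P'$. The condition at the root does not involve $P$. Thus $d$ is a martingale for $\mu_{P'}$ and is $\mu_{P'}$-almost surely bounded. There are countably many such $d$, so $\mu_{P'}$-almost every trajectory is random for the original chain and has frequency matrix $P'$.
\end{proof}

\begin{theorem}\label{thm:dce}
Every random trajectory has frequency matrix $P$ if and only if $P$ is d.c.e. When this holds, every random trajectory $\tau$ also satisfies
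\begin{equation}\label{eq:on}
K(\tau[n])\geq h(\tau[n])-o(n).
\end{equation}
\end{theorem}

\begin{proof}
Suppose that the row $P_a$ is not in $\D^Q$. Let $V\subseteq\R^Q$ be the solution space of all equations $\beta\cdot x=0$ with $\beta\in\D^Q$ and $\beta\cdot P_a=0$. Since $\D$ is a field, $V$ has a basis in $\D^Q$. If $V$ were one-dimensional, then dividing its basis vector by the sum of its coordinates would give $P_a\in\D^Q$. Hence $V$ contains a nonzero vector whose coordinates sum to 0. This vector vanishes wherever $P_a$ does. Adding a small multiple of it to $P_a$ gives a matrix $P'\neq P$ to which Theorem~\ref{thm:hull} applies.

Now suppose that $P$ is d.c.e., and let $\tau$ be random. Lemma~\ref{lem:law}, with $\beta_x=\mathbf 1_{x=b}-P_{ab}$, shows that $f_{ab}(m)\to P_{ab}$ whenever $a$ is visited infinitely often. By irreducibility, all states are then visited infinitely often, and $\tau$ has frequency matrix $P$.

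To prove \eqref{eq:on}, apply Lemma~\ref{lem:discount} to the reals $1/P_{ab}$ for $(a,b)\in E$. For each node $v$, let $d_v(w)$ be $1/\mu(w)$ if $w\pref v$, $1/\mu(v)$ if $v\pref w$, and 0 otherwise. This is a martingale. By \eqref{eq:mu}, each nonzero value of $y^{|v|}d_v$ is a power of 2 times a product of $|v|$ factors of the form $y$ or $y/P_{ab}$. Hence
\[d=\sum_v2^{-K(v)}y^{|v|}d_v\]
is a lower semicomputable martingale, and $d(w)\geq y^{|w|}2^{h(w)-K(w)}$. It follows that $h(\tau[n])-K(\tau[n])\leq n\log(1/y)+O(1)$, where $y$ may be arbitrarily close to 1.
\end{proof}

If $P$ is d.c.e.\ but not computable, then Theorem~\ref{thm:example}(3) shows that the term $o(n)$ in \eqref{eq:on} cannot be replaced by any fixed sublinear function.

\section{Kolmogorov complexity and $K$-trivial jump probabilities}\label{sec:kol}

We now compare complexity with tests. The ratio
\[R(w)=M(w)/\mu(w)=2^{h(w)-\KA(w)}\]
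is a supermartingale, although it need not be lower semicomputable. We will try to build a nonrandom pattern into a trajectory while keeping $R$ bounded, and show that any obstruction yields short descriptions of the prefixes of $A$. This requires two lemmas.

\begin{lemma}\label{lem:decay}
If $P$ is not computable, then $R(\tau[n])\to0$ for $\mu$-almost every $\tau$.
\end{lemma}

\begin{proof}
The nonnegative supermartingale $R$ has an almost sure limit $R_\infty$. By a theorem of Levin~\cite{ZL}, there is a machine that, given a fair-coin oracle, prints an extension of each node $w$ with probability $M(w)$. The distribution of its infinite outputs is the finite measure
\[\overline M(w)=\lim_{n\to\infty}\sum_{w\pref w',\ |w'|=n}M(w').\]
By Fatou's lemma, $\int_ZR_\infty\,d\mu\leq\overline M(Z)$ for all cylinders $Z$, and hence for all Borel sets $Z$. Let $Z$ be the set of codes that compute $A$. The oracles that compute a given noncomputable sequence form a null set~\cite{Sacks}, so $\overline M(Z)=0$. But $\mu(Z)=1$ by Lemma~\ref{lem:blind}.
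\end{proof}

The descriptions that we seek cannot refer to $\mu$. In its place we use the maximum likelihood
\[\mu^*(w)=2^{-|w|^2}\prod_{(x,y):\,N_{xy}(w)>0}\left(\frac{N_{xy}(w)}{N_x(w)}\right)^{N_{xy}(w)},\]
a familiar object in universal coding~\cite{Sht}. It is not a measure, but it is computable, and $\mu_{P'}(w)\leq\mu^*(w)$ for every $P'\in\PP$. It matters that the constant in the next lemma does not depend on $v$.

\begin{lemma}\label{lem:fit}
For each state $a$, there is a constant $L\geq1$ with the following property. For every node $v$ and all sufficiently large $n$, with $\mu(\cdot\mid v)$-probability at least $7/8$, every node $w$ that extends the prefix ending at the $n$th visit to $a$ by at most $\sqrt n$ steps satisfies $\mu^*(w)\leq L\mu(w)$.
\end{lemma}

\begin{proof}
Put $\Delta_{xy}=N_{xy}-P_{xy}N_x$. Since $\ln t\leq t-1$ and $\sum_y\Delta_{xy}=0$, we have
\begin{equation}\label{eq:chi}
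\ln\frac{\mu^*(w)}{\mu(w)}\leq\sum_{(x,y)\in E}\frac{\Delta_{xy}(w)^2}{P_{xy}N_x(w)}
\end{equation}
whenever all $N_x(w)$ are positive. The excursions from $a$ that begin after $v$ are independent and identically distributed, with a distribution that does not depend on $v$. Their lengths have exponential tails. Over one excursion, the increment of $N_x$ has positive mean, and the increment of $\Delta_{xy}$ has mean 0, by optional stopping, and finite variance. The part of the path before these excursions is almost surely finite.

By Chebyshev's inequality and the law of large numbers, there are therefore constants $C,\eta>0$, independent of $v$, such that for large $n$, with conditional probability at least $7/8$, all the inequalities $|\Delta_{xy}|\leq C\sqrt n$ and $N_x\geq\eta n$ hold at the $n$th visit. A further step changes each $\Delta_{xy}$ by at most 1 and decreases no $N_x$. By \eqref{eq:chi}, we may take $\ln L=\sum_{(x,y)\in E}(C+1)^2/(\eta P_{xy})$.
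\end{proof}

The next lemma is the main step. Coding description lengths as the probabilities of independent events is an idea of Kjos-Hanssen, Miller, and Solomon~\cite{KMS}. The difficulty here is that both those probabilities and the threshold for $M$ depend on the sequence to be described.

\begin{lemma}\label{lem:main}
If $P$ is not $K$-trivial, then there is a trajectory $\tau$ that is not test-random and satisfies $\sup_nR(\tau[n])<\infty$.
\end{lemma}

\begin{proof}
Choose a state $a$ whose row contains a noncomputable entry, and a simple cycle $\gamma$ through $a$. Let $\theta(P')$ be the product of the entries of $P'$ along $\gamma$, and let $\theta=\theta(P)$, so that $0<\theta<1$. Take $L$ from Lemma~\ref{lem:fit}.

To each pair $i=(x,r)$, where $x$ is a binary string and $r\geq1$, computably assign an integer $n_i\geq(|Q|r)^2$ so that the intervals $J_i=[n_i,n_i+r]$ are pairwise disjoint. Let $B_i$ be the event that, starting at its $n_i$th visit to $a$, the trajectory traverses $\gamma$ $r$ times in succession. A node \emph{completes} $B_i$ if it ends with these traversals. Define
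\[I=\{(A{\upharpoonright}k,r)\mid\theta^r<2^{-K(k)}\}.\]
This set is computably enumerable relative to $A$, and
\[\sum_{i\in I}\mu(B_i)\leq\frac1{1-\theta}\sum_k2^{-K(k)}<\infty.\]
Thus $(B_i\mid i\in I)$ is a Solovay test relative to $A$. A code that belongs to infinitely many of these sets is not $A$-random, and by Lemma~\ref{lem:blind} it is not test-random.

Given a node $v$, call an extension $w$ of $v$ \emph{safe} if $R(w')\leq8L$ whenever $v\pref w'\pref w$.

\medskip
\noindent\emph{Claim.} If $R(v)\leq1$, then for infinitely many $i\in I$ some safe extension of $v$ completes $B_i$.
\medskip

Suppose that the claim fails for $v$. Let
\[G=\{w\mid v\pref w\text{ and }M(w)>8\mu^*(w)\},\]
which is computably enumerable without an oracle, and let $F$ be the set of minimal elements of $G$. We do not need to enumerate $F$. Since $F$ is prefix-free,
\begin{equation}\label{eq:kraft}
\sum_{w\in F}\mu^*(w)\leq M(v)/8\leq\mu(v)/8.
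\end{equation}
For $i=(x,r)$, let $C_i$ be the event that some prefix containing at most $n_i+r$ visits to $a$ belongs to $G$. Fix a rational $\xi$ with $\mu(v)/8<\xi<\mu(v)/4$, and define
\[m(i)=\sup_{P'\in\PP\text{ rational}}\max\big\{0,\ \mu_{P'}(B_i\cap C_i)-\xi\,\theta(P')^r\big\}.\]
The sets $B_i\cap C_i$ are uniformly effectively open, so $m$ is lower semicomputable without an oracle.

We first show that $m$ is summable. Let $\varphi_i$ be the sum of $\mu^*(w)$ over those $w\in F$ whose number of visits to $a$ lies in $J_i$. Each code in $C_i$ extends either such a node or a node $w\in F$ with fewer than $n_i$ visits. In the latter case, $\mu_{P'}(B_i\mid w)=\theta(P')^r$ by the strong Markov property. Using $\mu_{P'}\leq\mu^*$ and \eqref{eq:kraft}, we obtain
\[\mu_{P'}(B_i\cap C_i)\leq\varphi_i+\theta(P')^r\mu(v)/8\]
for every $P'\in\PP$. Hence $m(i)\leq\varphi_i$. The intervals $J_i$ are disjoint, so \eqref{eq:kraft} gives $\sum_im(i)\leq1$.

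We next bound $m$ from below on $I$. For all but finitely many $i\in I$, no safe extension of $v$ completes $B_i$, and $n_i$ exceeds $|v|$ and is large enough for Lemma~\ref{lem:fit}. Fix such an $i$. By that lemma and Ville's inequality, with $\mu(\cdot\mid v)$-probability at least $3/4$, the prefix ending at the $n_i$th visit is safe and satisfies the conclusion of the lemma. Given any such prefix, $B_i$ has probability $\theta^r$. If $B_i$ occurs, then it is completed within $|Q|r\leq\sqrt{n_i}$ further steps, and the completing node is not safe. Some node $w$ reached during these steps therefore satisfies
\[M(w)>8L\mu(w)\geq8\mu^*(w),\]
so $C_i$ occurs. Thus $\mu(B_i\cap C_i)\geq\frac34\mu(v)\theta^r$. The function of $P'$ in the definition of $m(i)$ is lower semicontinuous, and rational matrices are dense in $\PP$, so $m(i)$ is at least its value at $P$. Consequently,
\[m(i)\geq\tfrac12\mu(v)\theta^r\]
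for all but finitely many $i=(x,r)\in I$.

For each $k$, let $r$ be least such that $(A{\upharpoonright}k,r)\in I$. Then $\theta^r\geq\theta\,2^{-K(k)}$. The coding theorem now gives, for all large $k$,
\[K(A{\upharpoonright}k)\leq-\log m(A{\upharpoonright}k,r)+O(1)\leq K(k)+O(1).\]
This contradicts the hypothesis on $P$ and proves the claim.

We build $\tau$ in stages, starting at the root. Each stage begins at a node $v$ with $R(v)\leq1$. By the claim, there is a safe extension $w$ that completes $B_i$ for some $i\in I$ not used before. Given $w$, with probability at least $1/2$ the ratio $R$ never exceeds $16L$, and by Lemma~\ref{lem:decay} it almost surely tends to 0. End the stage at a long prefix of such an extension, at which $R\leq1$. The resulting trajectory satisfies $R\leq16L$ on all its prefixes and belongs to $B_i$ for infinitely many $i\in I$.
\end{proof}

We can now prove the characterization. The constants below may depend on the trajectory.

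\begin{theorem}\label{thm:ktriv}
The following are equivalent.
\begin{enumerate}
\item $P$ is $K$-trivial.
\item A trajectory $\tau$ is test-random if and only if $K(\tau[n])\geq h(\tau[n])-O(1)$.
\item A trajectory $\tau$ is test-random if and only if $\KA(\tau[n])\geq h(\tau[n])-O(1)$.
\item A trajectory is test-random if and only if $K(w)\geq h(w)-O(1)$ for all its partial specifications $w$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S(\tau)$ be the sum of $2^{h(w)-K(w)}$ over all partial specifications $w$ of $\tau$. Then $\int S\,d\mu\leq1$. By the inequalities of Markov and Ville, the sets $\{S>2^k\}$ and the sets $\{\sup_nR(\tau[n])>2^k\}$ form tests with oracle $A$. By Lemma~\ref{lem:blind}, a test-random trajectory therefore satisfies the inequalities in (3) and (4), for any $P$. Each of these implies the inequality in (2).

Suppose that $P$ is $K$-trivial. The inequality in (2) then implies $K^A(\tau[n])\geq h(\tau[n])-O(1)$. By the Levin--Schnorr theorem~\cite{DH}, relativized to $A$ and applied to the $A$-computable measure $\mu$, this says that $\tau$ is $A$-random, and hence test-random. Thus (1) implies (2), (3), and (4).

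Suppose that $P$ is not $K$-trivial. Lemma~\ref{lem:main} refutes (3) and (2). In the untimed setting, (4) is the same as (2). To refute (4) when sojourn times are present, choose a bit array $u$ that is Martin-L\"of random but is not Martin-L\"of random relative to $A$. Let $\ell(w)$ be the number of bits of the array that a partial specification $w$ fixes. Integrating over state sequences gives
\[\int S(q,u)\,d\mu(q)=\sum_{w\text{ whose bits agree with }u}2^{\ell(w)-K(w)}.\]
The right-hand side does not involve the entries of $P$. As a function of $u$, it is lower semicomputable and has integral at most 1, so it is finite at our Martin-L\"of random $u$. Hence $(q,u)$ satisfies the inequality in (4) for almost every $q$. No such pair is $A$-random, so by Lemma~\ref{lem:blind} none is test-random.
\end{proof}

We record the case of a coin, which is the setting of \cite{KH,Porter}.

\begin{corollary}
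Let $0<p<1$, and let $\mu_p$ be the Bernoulli measure with bias $p$. The condition
\[K(X{\upharpoonright}n)\geq-\log\mu_p(X{\upharpoonright}n)-O(1)\]
characterizes the $\mu_p$-Martin-L\"of random sequences $X$ if and only if $p$ is $K$-trivial. The same holds with $\KA$ in place of $K$. It makes no difference whether the tests have an oracle for $p$.
\end{corollary}

\section{Rate constants and Zeno phenomena}\label{sec:zeno}

In this last section we return to chemical reaction networks. All three thresholds already occur in a network containing one molecule.

\begin{examp}
Start with one molecule of $X$, and take the reactions $X\to Y$, $X\to Z$, $Y\to X$, and $Z\to X$, with rate constant $\kappa>0$ for the first and 1 for the others. The only jump probabilities other than 0 and 1 are $\kappa/(1+\kappa)$ and $1/(1+\kappa)$. The conditions of Corollary~\ref{cor:comp}, Theorem~\ref{thm:ktriv}, and Theorem~\ref{thm:dce} therefore hold exactly when $\kappa$ is computable, $K$-trivial, and d.c.e., respectively.
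\end{examp}

A trajectory is \emph{Zeno} if it contains infinitely many reactions and its sojourn times have a finite sum. By \cite[Theorem 19]{HLLM}, a random trajectory with bounded molecular counts is not Zeno, whatever the rate constants. One might expect it to suffice that the counts be bounded with probability 1.

For $\kappa>1$, let $N_\kappa$ be the network
\[2X\xrightarrow{\ 1\ }3X,\qquad2X\xrightarrow{\ \kappa\ }X,\]
started with two molecules. At count $x$, its reactions have rates $x(x-1)$ and $\kappa x(x-1)$. The count performs a random walk that steps up with probability $p=1/(1+\kappa)<1/2$ and stops on reaching 1. Thus $N_\kappa$ halts, and in particular has bounded counts, with probability 1. As in \cite{HLLM}, the sojourn time in the terminal state is $\infty$, and all its bits are 1.

\begin{theorem}
Let $\kappa>1$. If $\kappa$ is d.c.e., then every random trajectory of $N_\kappa$ halts. Otherwise, $N_\kappa$ has a random Zeno trajectory.
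\end{theorem}

\begin{proof}
Since $\D$ is a field, $\kappa$ is d.c.e.\ if and only if $p$ is.

Suppose that $p$ is d.c.e. Assign the fair payoffs $g_+=1/(2p)$ and $g_-=1/(2(1-p))$ to up and down steps. Then $g_+>g_-$ and $g_+g_->1$. Choose $y>(g_+g_-)^{-1/2}$ as in Lemma~\ref{lem:discount}, and form the lower semicomputable martingale \eqref{eq:mix}, with the product now taken over all successive reactions. On a trajectory that never halts, at least half of the first $m$ steps go up, for every $m$. The capital after $m$ steps is therefore at least $(y\sqrt{g_+g_-})^m$, and the trajectory is not random.

Suppose that $p$ is not d.c.e., and let $d$ be a lower semicomputable martingale. At a node $w$ whose last state is not terminal, we have
\[d(w)=p\,d_+(w)+(1-p)\,d_-(w),\]
where $d_+(w)$ and $d_-(w)$ are the averages of $d$ over the positive-probability children reached by an up step and a down step. All three values are left-c.e. If $d_+(w)\neq d_-(w)$, then solving for $p$ would give $p\in\D$. Hence $d_+(w)=d(w)$.

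It follows that, along the state sequence $2,3,4,\ldots$, every lower semicomputable martingale is a martingale in the bits of the sojourn times alone. For almost every choice of these bits, all the countably many such martingales are bounded, so the trajectory is random. The expected sum of its sojourn times is
\[\sum_{x=2}^\infty\frac1{(1+\kappa)x(x-1)}=\frac1{1+\kappa},\]
so for almost every choice it is also Zeno.
\end{proof}

\end{document}
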